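# Model-Based RL Learns Mean-Field Games at a Nearly Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many trajectories are needed to learn an $\varepsilon$-Nash equilibrium of a Mean-Field Game (MFG) from a finite model class $\mathcal M$. Let $H$ be the horizon, $L_r$ the Lipschitz constant of the reward, and $d$ the Partial Model-Based Eluder Dimension of $\mathcal M$. Huang, He and Krause (2024) proved the bound $\tilde O(H^7(1+L_rH)^2d\log^3(|\mathcal M|/\delta)/\varepsilon^2)$. We improve it to
$$\tilde O\Big(\frac{Hd+L_r^2H^2}{\varepsilon^2}\log\frac{|\mathcal M|}{\delta}\Big)$$
and prove a lower bound that matches in all parameters. Our transitions need only be continuous in the density. We also construct tabular MFGs with $S$ states and $A$ actions that require $\tilde\Omega(HSA\log|\mathcal M|/\varepsilon^2)$ trajectories. Thus *a tabular MFG can cost as much as $\log|\mathcal M|$ single-agent problems*. The upper bound extends to Multi-Type MFGs.

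## 1 Introduction

Mean-Field Games model large populations of interchangeable agents who affect each other only through their state density. When the dynamics are unknown, an equilibrium must be learned from trajectories. This is difficult because each population policy creates a different single-agent problem, and there is a continuum of such policies.

Huang, He and Krause (2024), henceforth HHK, showed that few of these problems need to be solved. They introduced the Partial Model-Based Eluder Dimension (P-MBED), which measures a model class after the population policy is frozen. Their algorithm halves the class at most $\log_2|\mathcal M|$ times. Their Theorem 4.1, which to our knowledge is still the best guarantee in this setting, bounds the number of trajectories by
$$\tilde O\Big(\frac{H^7(1+L_rH)^2}{\varepsilon^2}\dim_{\rm PE}(\mathcal M,\varepsilon')\log^3\frac{|\mathcal M|}{\delta}\Big),\qquad \varepsilon'=O\Big(\frac{\varepsilon}{H^3(1+L_rH)(1+L_T)^H}\Big).\tag{1}$$
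Here $L_T$ is the Lipschitz constant of the transitions. They give no lower bound for games, so the following question remains:

**What is the optimal sample complexity of learning MFGs?**

We answer it up to logarithmic factors. Our contributions are as follows.

- In Sec. 3, we prove a *clipped decoupling inequality* for the eluder dimension. It allows all $H$ steps to share one information budget.
- In Sec. 4, we give an algorithm that improves (1) by a factor of at least $H^6\log^2(|\mathcal M|/\delta)$, up to logarithms (Thm. 4.1). The cost of $L_r$ becomes additive. The dimension is evaluated at scale $\varepsilon/(32H)$, and $L_T$ plays no role.
- Also in Sec. 4, we prove a matching lower bound (Thm. 4.2). We then show that the factor $\log|\mathcal M|$ is necessary even for tabular games, where single-agent RL does not pay it (Thm. 4.3).
- In Sec. 5, we treat games with $W$ types of agents and remove the factor $W^2$ from the corresponding bound of HHK.

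### 1.1 Related Work

**Single-Agent RL.** The eluder dimension is due to Russo and Van Roy (2013). Our algorithm follows the estimation-to-decisions principle of Foster et al. (2021). It uses the tempered aggregation rule of Chen, Mei and Bai (2022), and our exploration guarantee has the form of their all-policy model estimation objective. See also Agarwal and Zhang (2022). Wang et al. (2024) obtain horizon-free bounds for time-homogeneous MDPs under a Hellinger eluder dimension. P-MBED is instead defined step by step in $\ell_1$ distance, which calls for a different argument.

**Mean-Field Games.** Huang, Yardim and He (2024), henceforth HYH, gave bounds in terms of a dimension that can be exponential in the number of states. HHK replaced it by P-MBED. We borrow from HHK the idea of solving an artificial game that is assembled from several models and depends directly on the population policy. Yardim, Goldman and He (2024) study computational hardness. Makkar et al. (2026) study offline learning under coverage conditions.

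**Multi-Agent Decision Making.** Foster et al. (2023) bound the cost of equilibrium learning by a multi-agent decision-estimation coefficient. Our Thm. 4.5 can be read as a sharp bound on such a coefficient for MFGs. The new ingredients of our upper bound are this estimate, the clipping behind it, and a stopping rule that returns a single policy at cost linear in $\log(|\mathcal M|/\delta)$.

## 2 Background

**Notations.** We write $a\wedge b=\min\{a,b\}$, $x^+=\max\{x,0\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. Let $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathbb H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Recall that $\mathbb H$ is a metric and $\|P-Q\|_1^2\le8\mathbb H^2(P,Q)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of the logarithm of the displayed quantity.

**Mean-Field MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, of arbitrary sizes $S$ and $A$. The initial law $\mu_1$ and the rewards $r_h(s,a,\mu)\in[0,1/H]$ are known. A model $M$ consists of kernels $P_{M,h}(\cdot|s,a,\mu)$ for $h\in[H]$. A Markov policy $\pi$, used by the whole population, determines densities and *frozen kernels* through $\mu^\pi_{M,1}=\mu_1$ and
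$$P^\pi_{M,h}(\cdot|s,a)=P_{M,h}(\cdot|s,a,\mu^\pi_{M,h}),\qquad \mu^\pi_{M,h+1}=\sum_{s,a}\mu^\pi_{M,h}(s)\pi_h(a|s)P^\pi_{M,h}(\cdot|s,a).$$
Let $\mathbb P^{\sigma,\pi}_M$ be the law of the trajectory $\omega=(s_1,a_1,\dots,s_{H+1})$ of an agent who plays $\sigma$ in these kernels. Let $J_M(\sigma;\pi)$ be the expectation of $\sum_hr_h(s_h,a_h,\mu^\pi_{M,h})$ under this law. The policy $\pi$ is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) of $M$ if
$$\mathcal E_M(\pi):=\max_\sigma J_M(\sigma;\pi)-J_M(\pi;\pi)\le\varepsilon .$$

**Model-Based Setting.** The learner knows a finite class $\mathcal M$. As in HHK, a query $(\sigma,\pi)$ returns one trajectory from $\mathbb P^{\sigma,\pi}_{M^*}$, where $M^*$ is the true model. Neither their algorithm nor ours uses realized rewards.

**Assumption A (Realizability).** $M^*\in\mathcal M$.

**Assumption B (Continuity).** Each $P^\pi_{M,h}$ is continuous in $\pi$. Also, $|r_h(s,a,\mu)-r_h(s,a,\mu')|\le L_r\|\mu-\mu'\|_1$ for all step-$h$ densities $\mu,\mu'$ attainable by models in $\mathcal M$.

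Lipschitz transitions satisfy the first condition, by induction on $h$.

## 3 Decoupling with the Partial Model-Based Eluder Dimension

**Definition 3.1 (Eluder dimension).** Let $\mathcal F$ be a family of nonnegative functions. A sequence $x_1,\dots,x_n$ is *$\lambda$-independent* if, for each $i$, some $f\in\mathcal F$ has $\sum_{j<i}f(x_j)^2\le\lambda^2$ and $f(x_i)>\lambda$. Let $\dim_{\rm E}(\mathcal F,\alpha)$ be the largest length of a sequence that is $\lambda$-independent for some $\lambda\ge\alpha$.

**Definition 3.2 (P-MBED; HHK).** Let $f^\pi_{M,N,h}(s,a)=\|P^\pi_{M,h}(\cdot|s,a)-P^\pi_{N,h}(\cdot|s,a)\|_1$. Then
$$\dim_{\rm PE}(\mathcal M,\alpha)=\max_{\pi,h}\ \dim_{\rm E}\big(\{f^\pi_{M,N,h}:M,N\in\mathcal M\},\alpha\big).$$

An independent sequence cannot repeat a point, so $\dim_{\rm PE}\le SA$.

*Conventions.* HHK print the dimension at a single scale, and the reward condition within a single model. Their proofs invoke lemmas of HYH, where the dimension ranges over all $\lambda\ge\alpha$ and the reward condition holds across models. We have stated the versions those proofs use.

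We use the dimension only through the next lemma, which is proved in Appx. A.

**Lemma 3.3 (Clipped decoupling).** *Let $\alpha\in(0,1)$, $\ell=\lceil\log_2(1/\alpha)\rceil$, and let $d\ge\max\{1,\dim_{\rm E}(\mathcal F,\alpha)\}$ be an integer. Let $(f,x,u)$ be a random triple with $f\in\mathcal F$ and $0\le u\le1\wedge f(x)$. Let $x'$ have the law of $x$ and be independent of the triple. Then*
$$\mathbb E[u]\le\alpha+\sqrt{8d\ell\;\mathbb E\big[(u\wedge f(x'))^2\big]}.$$

Inequalities of this kind without the clipping by $u$ are known (Foster et al., 2021, Lemma E.2). Clipping matters because the Hellinger distance between trajectory laws controls only the expectation of $1\wedge\sum_hf_h^2$. The expectation of the full sum can be larger by a factor of order $H$.

## 4 Optimal Sample Complexity of Learning in MFGs

### 4.1 Main Algorithm and Main Results

For $q\in\Delta(\mathcal M)$, the *averaged game* assigns to each population policy $\pi$ the MDP with
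$$\bar P^\pi_h=\mathbb E_{N\sim q}P^\pi_{N,h},\qquad \bar r^\pi_h(s,a)=\mathbb E_{N\sim q}\,r_h(s,a,\mu^\pi_{N,h}).$$
An equilibrium of this game is a policy $\pi$ that is optimal in the MDP $(\bar P^\pi,\bar r^\pi)$. A *design* $p$ is a finitely supported distribution over policies. It induces a pseudometric $D_{p,\pi}$ on $\mathcal M$ by
$$D^2_{p,\pi}(M,N)=\mathbb E_{\sigma\sim p}\,\mathbb H^2(\mathbb P^{\sigma,\pi}_M,\mathbb P^{\sigma,\pi}_N).$$

The parameters of the algorithm are
$$\alpha=\frac{\varepsilon}{32H},\quad \ell=\Big\lceil\log_2\frac1\alpha\Big\rceil,\quad d=\max\{1,\dim_{\rm PE}(\mathcal M,\alpha)\},\quad\beta=\log\frac{|\mathcal M|}\delta,$$
$$\gamma_0=\frac{32L_r^2H^2}{\varepsilon},\qquad\gamma_1=\frac{11000\,Hd\ell}{\varepsilon},\qquad\gamma=\gamma_0+\gamma_1 .$$
Let $G$ be the least positive integer with $2^G\ge18(G+1)^2\gamma\beta/\varepsilon$, and put $\eta^2=\beta2^{-G}$.

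> **Algorithm 1 (Testing the Averaged Equilibrium).** Start with $q$ uniform on $\mathcal M$. Repeat the following phase, stopping with an arbitrary policy if $2^{G+1}$ queries have been used.
>
> 1. Compute an equilibrium $\pi$ of the averaged game of $q$.
> 2. Find a design $p$ such that
> $$\mathcal E_M(\pi)\le\frac\varepsilon2+\gamma\,\mathbb E_{N\sim q}D^2_{p,\pi}(M,N)\quad\text{for all }M\in\mathcal M.\tag{2}$$
> 3. Set $I(M)=0$ for all $M$. Keeping $\pi$ and $p$ fixed, do the following for $n=1,\dots,2^G$.
>    - For every $M$, add $\mathbb E_{N\sim q}D^2_{p,\pi}(M,N)$ to $I(M)$.
>    - Draw $\sigma\sim p$, query $(\sigma,\pi)$, and observe $\omega$.
>    - Update $q(M)\propto q(M)\sqrt{\mathbb P^{\sigma,\pi}_M(\omega)}$.
>    - If $\min_MI(M)>n\eta^2$, abandon the phase and go to line 1 with the current $q$.
> 4. Return $\pi$.

**Theorem 4.1 (Upper bound).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Under Assumptions A and B, Algorithm 1 returns an $\varepsilon$-NE of $M^*$ with probability at least $1-\delta$. It uses $O(\Lambda\log^2\Lambda)$ trajectories, where*
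$$\Lambda=\frac{Hd\log(32H/\varepsilon)+L_r^2H^2}{\varepsilon^2}\,\log\frac{|\mathcal M|}\delta .$$

**The Rate is Optimal.** Say that a learner *solves* a class with $T$ queries if, on every model of the class, it makes at most $T$ queries and returns an $\varepsilon$-NE with probability at least $1-\delta$. Below, $c>0$ denotes an absolute constant.

**Theorem 4.2 (Lower bound).** *Let $H\ge10$, $d\ge1$ and $m\ge(Hd)^2$ be integers. Let $\varepsilon\le1/32$ and $\delta\le1/16$. In each case below there is a class of at most $m$ models, with density-independent transitions and P-MBED at most $d$ at every scale, that cannot be solved with fewer than the stated number of queries.*

*(a) With density-independent rewards: $c\,Hd\,\varepsilon^{-2}\log(m/\delta)$.*

*(b) With $L_r$-Lipschitz rewards, for any $L_r\ge1/H$: $c\,L_r^2H^2\varepsilon^{-2}\log(m/\delta)$.*

*If realized rewards are also revealed, (a) is unchanged, and (b) holds with the minimum of its bound and $\sqrt m-1$.*

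When $L_r<1/H$, we have $L_r^2H^2<Hd$. Hence the minimax sample complexity is $\tilde\Theta\big((Hd+L_r^2H^2)\varepsilon^{-2}\log(m/\delta)\big)$ for every $L_r\ge0$. The first term is already present in single-agent RL. The second is the cost of estimating the density on which the reward depends.

**Tabular MFGs are Harder than Tabular MDPs.** Theorem 4.2 uses large state spaces. A tabular MDP with our reward normalization can be solved with $\tilde O(HSA/\varepsilon^2)$ trajectories and no model class (Zhang et al., 2024). One might therefore hope to remove $\log|\mathcal M|$ for tabular games. This is impossible.

**Theorem 4.3 (Tabular lower bound).** *Let $S\ge32$, $A\ge2$, $H\ge4\log_2S$ and $n\ge1$ be integers. Let $\varepsilon\le10^{-5}$ and $\delta<1/2$. There is a class with $S$ states, $A$ actions, $L_r=0$,*
$$\log|\mathcal M|=O\big(n\log(nHSA/\varepsilon)\big),\qquad L_T=O\big(1+(\varepsilon n^4HSA)^{1/3}\big),$$
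*that cannot be solved with fewer than $c\,nHSA/\varepsilon^2$ queries, even if rewards are revealed.*

Here $n$ can be arbitrarily large compared with $H$, $S$ and $A$. The constant $L_T$ is bounded by an absolute constant once $\varepsilon\le1/(n^4HSA)$. Theorem 4.1 with $d\le SA$ matches this lower bound up to logarithms.

### 4.2 Algorithm Design and Proof Sketch

Theorem 4.1 follows from three statements, all proved in Appx. B.

#### 4.2.1 One Information Budget for All Phases

HHK start a fresh elimination procedure for each population policy. We keep the weights $q$ throughout, and so pay $\log|\mathcal M|$ once. Let $q_t,p_t,\pi_t$ be the values in force just before query $t$, and let $e_t=\mathbb E_{N\sim q_t}D^2_{p_t,\pi_t}(M^*,N)$. The following is the standard guarantee for tempered aggregation.

**Lemma 4.4.** *With probability at least $1-\delta$, $\sum_te_t\le\beta$.*

#### 4.2.2 Testing the Averaged Equilibrium

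Inequality (2) says that if $\pi$ is a poor policy for $M$, then the design separates $M$ from a typical model of $q$.

**Theorem 4.5.** *For every $q$, the averaged game has an equilibrium. For every such equilibrium $\pi$, some design satisfies (2). It can be supported on $\pi$ and one best response to $\pi$ for each model.*

Line 2 is therefore a linear program of size $O(|\mathcal M|)\times O(|\mathcal M|)$.

It remains to recognize a good policy without knowing $e_t$. The weights move during a phase, whereas (2) refers to their initial value. The test in line 3 limits this movement over each doubling of time.

**Lemma 4.6.** *On the event of Lemma 4.4, the abandoned phases use fewer than $2^G$ queries in total. A phase that starts with weights $q$ and reaches line 4 satisfies*
$$\mathbb E_{N\sim q}D^2_{p,\pi}(M^*,N)\le9(G+1)^2\eta^2.$$

## 5 Learning in Multi-Type MFGs

A Multi-Type MFG has $W$ populations. Type $w$ has its own finite state and action spaces, initial law, kernels and rewards. The kernels and rewards depend on all densities $\boldsymbol\mu=(\mu^1,\dots,\mu^W)$. A query specifies a profile $\boldsymbol\pi$, a type $w$ and a policy $\sigma$. It returns the trajectory of one agent of type $w$ who plays $\sigma$. A profile is an $\varepsilon$-NE if no agent of any type can gain more than $\varepsilon$ by deviating.

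We assume realizability and continuity of the frozen kernels in $\boldsymbol\pi$. With the normalization of HHK, the reward condition is
$$|r^w_h(s,a,\boldsymbol\mu)-r^w_h(s,a,\boldsymbol\nu)|\le\frac{L_r}W\sum_{v}\|\mu^v-\nu^v\|_1 .$$
Let the integer $d_w\ge1$ bound the dimension in Def. 3.2 for the frozen kernels of type $w$, at scale $\varepsilon/(32H)$.

**Theorem 5.1.** *The guarantee of Theorem 4.1 holds for Multi-Type MFGs with $d=\sum_wd_w$.*

In the bound of HHK, the summed dimension is multiplied by $W^2H^7(1+L_rH)^2$. Here it is multiplied by $H$.

## 6 Conclusion

We have identified the minimax sample complexity of model-based learning in MFGs up to logarithmic factors, and shown that the factor $\log|\mathcal M|$ persists in tabular games. These results are statistical: Algorithm 1 enumerates the model class and solves one known game per phase. Efficient implementations for structured classes, the remaining logarithms, and lower bounds that grow with the number of types are left open.

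## References

- A. Agarwal and T. Zhang (2022). Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. arXiv:2206.07659.
- F. Chen, S. Mei and Y. Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. J. Foster, D. P. Foster, N. Golowich and A. Rakhlin (2023). On the complexity of multi-agent decision making. arXiv:2305.00684.
- M. Hirsch, C. Papadimitriou and S. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity 5.
- J. Huang, N. He and A. Krause (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. ICML. arXiv:2402.05724.
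- J. Huang, B. Yardim and N. He (2024). On the statistical efficiency of mean-field reinforcement learning with general function approximation. AISTATS. arXiv:2305.11283.
- A. Makkar, B. Unger, J. Kwon, M. Laurière, E. Vinitsky and Y. Efroni (2026). Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- B. Yardim, A. Goldman and N. He (2024). When is mean-field reinforcement learning tractable and relevant? arXiv:2402.05757.
- Z. Zhang, Y. Chen, J. D. Lee and S. S. Du (2024). Settling the sample complexity of online reinforcement learning. COLT.

## Outline of the Appendix

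- Appx. A: the decoupling lemma.
- Appx. B: the upper bound.
- Appx. C and D: the two lower bounds.
- Appx. E: Multi-Type MFGs.
- Appx. F: a basic lemma on trajectory laws.

## A Proof of Lemma 3.3

For $k=0,\dots,\ell-1$, define
$$\lambda_k=2^k\alpha,\qquad E_k=\{\lambda_k<u\le2\lambda_k\},\qquad a_k=\Pr(E_k),\qquad V_k=\mathbb E\big[\mathbf 1_{E_k}(u\wedge f(x'))^2\big].$$
Fix $k$ with $a_k>0$. Draw $2d$ independent copies $(f_i,x_i,u_i)$ of the triple conditioned on $E_k$.

Since $f_i(x_i)>\lambda_k$, the indices $i$ with $\sum_{j<i}f_i(x_j)^2\le\lambda_k^2$ select a $\lambda_k$-independent subsequence. There are at most $d$ of them. Each of the other indices, of which there are at least $d$, satisfies $\sum_{j<i}(\lambda_k\wedge f_i(x_j))^2\ge\lambda_k^2$. Summing over $i$ and taking expectations gives
$$d\lambda_k^2\le\binom{2d}2\mathbb E\big[(\lambda_k\wedge f_2(x_1))^2\big]\le2d^2\,\frac{V_k}{a_k^2}.$$
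Thus $\lambda_ka_k\le\sqrt{2dV_k}$. The events $E_k$ partition $\{u>\alpha\}$, so Cauchy–Schwarz gives
$$\mathbb E[u]\le\alpha+2\sum_k\lambda_ka_k\le\alpha+\Big(8d\ell\sum_kV_k\Big)^{1/2}.$$
Finally, $\sum_kV_k\le\mathbb E[(u\wedge f(x'))^2]$. ∎

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 4.4

Let
$$Z_t=\frac1{|\mathcal M|}\sum_{N}\prod_{i\le t}\sqrt{\mathbb P^{\sigma_i,\pi_i}_N(\omega_i)\big/\mathbb P^{\sigma_i,\pi_i}_{M^*}(\omega_i)} .$$
The ratio $Z_t/Z_{t-1}$ is the $q_t$-average of the $t$-th factor. Its conditional mean over $(\sigma_t,\omega_t)$ is $1-e_t\le\exp(-e_t)$. Hence $Z_t\exp(\sum_{i\le t}e_i)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. The term $N=M^*$ gives $Z_t\ge1/|\mathcal M|$, and the claim follows. ∎

### B.2 Proof of Theorem 4.5

**Step 1: An equilibrium exists.** By Assumption B, the densities, $\bar P^\pi$ and $\bar r^\pi$ are continuous in $\pi$. So is the optimal $Q$-function of the MDP $(\bar P^\pi,\bar r^\pi)$. Map $\pi$ to the set of policies supported, at every $(h,s)$, on the maximizers of this $Q$-function. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is an equilibrium.

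Now fix any equilibrium $\pi$ and omit it from the notation. Let $\sigma_M$ be a best response to $\pi$ in $M$, and let $\Sigma=\{\pi\}\cup\{\sigma_M:M\in\mathcal M\}$. Write $\bar{\mathbb P}^\sigma$ and $\bar J(\sigma)$ for the trajectory law and the return in $(\bar P,\bar r)$. Put $e_p(M)=\mathbb E_{N\sim q}D_p^2(M,N)$, which is linear in $p$.

**Step 2: Transition error.** We claim that some $p^1\in\Delta(\Sigma)$ satisfies
$$\mathrm{TV}(\mathbb P^\sigma_M,\bar{\mathbb P}^\sigma)\le\frac\varepsilon8+\frac{\gamma_1}2e_{p^1}(M)\quad\text{for all }(M,\sigma)\in\mathcal M\times\Sigma.\tag{3}$$
By the minimax theorem, it suffices to show that for each $\nu\in\Delta(\mathcal M\times\Sigma)$, some $p$ satisfies (3) on average over $(M,\sigma)\sim\nu$. Take $p$ to be the law of $\sigma$ under $\nu$, and set $e=\mathbb E_\nu e_p(M)$.

Draw $N,N'\sim q$ independently of each other and of $(M,\sigma)$. We bound the two terms in
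$$\mathrm{TV}(\mathbb P^\sigma_M,\bar{\mathbb P}^\sigma)\le\mathrm{TV}(\mathbb P^\sigma_M,\mathbb P^\sigma_N)+\mathrm{TV}(\mathbb P^\sigma_N,\bar{\mathbb P}^\sigma).$$
For a trajectory $\omega$ with $x_h=(s_h,a_h)$, write
$$X_{M,N}(\omega)=\sum_hf_{M,N,h}(x_h),\qquad Y_{M,N}(\omega)=\sum_hf_{M,N,h}(x_h)^2.$$

*First term.* Condition on $N$. Draw $\omega\sim\mathbb P^\sigma_N$, and let $(M',\sigma',\omega')$ be an independent copy of $(M,\sigma,\omega)$. Define
$$u_h=\frac{f_{M,N,h}(x_h)}{\max\{1,X_{M,N}(\omega)\}}.$$
Then $u_h\le1\wedge f_{M,N,h}(x_h)$ and $\sum_hu_h=1\wedge X_{M,N}(\omega)$. In particular $\sum_hu_h^2\le1$, so
$$\sum_h\big(u_h\wedge f_{M,N,h}(x'_h)\big)^2\le1\wedge Y_{M,N}(\omega').$$
Apply Lemma 3.3 at each step, then Cauchy–Schwarz over $h$, then Lemma F.1(b). Since $\sigma'\sim p$ is independent of $M$, we get
$$\mathbb E[1\wedge X_{M,N}(\omega)]\le H\alpha+\sqrt{8Hd\ell\,\mathbb E[1\wedge Y_{M,N}(\omega')]}\le H\alpha+12\sqrt{Hd\ell\,\mathbb E_MD_p^2(M,N)} .$$
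Lemma F.1(a) and Jensen's inequality over $N$ now give
$$\mathbb E\,\mathrm{TV}(\mathbb P^\sigma_M,\mathbb P^\sigma_N)\le2H\alpha+24\sqrt{Hd\ell e}.$$

*Second term.* By convexity, $\|P_{N,h}(\cdot|x)-\bar P_h(\cdot|x)\|_1\le\mathbb E_{N'}f_{N,N',h}(x)$. Lemma F.1(a) therefore bounds the expected second term by $\frac12\mathbb E[X_{N,N'}(\omega)]$, where $\omega\sim\mathbb P^\sigma_N$.

We have both $X\le\sqrt{HY}$ and $X\le2H$. Separating the cases $Y\le1$ and $Y>1$ shows that
$$X\le\sqrt{H(1\wedge Y)}+2H(1\wedge Y).$$
Lemma F.1(b) and the triangle inequality through $M$ give
$$\mathbb E[1\wedge Y_{N,N'}(\omega)]\le18\,\mathbb ED_p^2(N,N')\le72e.$$
Put $b=72He$. Since total variation is at most $1$,
$$\mathbb E\,\mathrm{TV}(\mathbb P^\sigma_N,\bar{\mathbb P}^\sigma)\le1\wedge\big(\tfrac12\sqrt b+b\big)\le\tfrac32\sqrt b\le13\sqrt{He}.$$

The two terms add up to at most
$$\frac\varepsilon{16}+37\sqrt{Hd\ell e}\le\frac\varepsilon8+\frac{4\cdot37^2Hd\ell}{\varepsilon}\,e\le\frac\varepsilon8+\frac{\gamma_1}2e .$$
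This proves (3).

**Step 3: Reward error.** Let $p^0$ be the point mass at $\pi$, and let $R_M=\sum_h\|r_h(\cdot,\cdot,\mu_{M,h})-\bar r_h\|_\infty$. The density $\mu_{M,h}$ is the law of $s_h$ under $\mathbb P^{\pi,\pi}_M$. Hence $\|\mu_{M,h}-\mu_{N,h}\|_1\le\sqrt8\,D_{p^0}(M,N)$, and
$$2R_M\le\sqrt{32L_r^2H^2e_{p^0}(M)}\le\frac\varepsilon4+\gamma_0e_{p^0}(M).\tag{4}$$

**Step 4: The gap.** Total rewards lie in $[0,1]$, so $|J_M(\sigma;\pi)-\bar J(\sigma)|\le\mathrm{TV}(\mathbb P^\sigma_M,\bar{\mathbb P}^\sigma)+R_M$. Apply this to $\sigma_M$ and to $\pi$, and use $\bar J(\sigma_M)\le\bar J(\pi)$. By (3) and (4),
$$\mathcal E_M(\pi)\le\frac\varepsilon2+\gamma_0e_{p^0}(M)+\gamma_1e_{p^1}(M).$$
The design $p=(\gamma_0p^0+\gamma_1p^1)/\gamma$ therefore satisfies (2). ∎

### B.3 Proof of Lemma 4.6

A phase abandoned after $n$ queries has $n\eta^2<I(M^*)$, and $I(M^*)$ is the sum of $e_t$ over that phase. The total length of such phases is therefore less than $\beta/\eta^2=2^G$.

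Now consider a phase that reaches line 4, and write $D=D_{p,\pi}$. For $0\le j\le G$, let $\bar q_j$ be the average of the weights $q_t$ over the first $2^j$ queries of the phase. Put
$$g_j(M)=\big(\mathbb E_{N\sim\bar q_j}D^2(M,N)\big)^{1/2}.$$
The triangle and Minkowski inequalities give
$$D(M,M')\le g_j(M)+g_j(M'),\qquad g_j(M)\le g_j(M')+D(M,M').$$

The test was passed at $n=2^j$, so some $M_j$ has $g_j(M_j)\le\eta$. Since $\bar q_j\le2\bar q_{j+1}$ pointwise, we have $g_j(M_{j+1})\le\sqrt2\,\eta$. Hence $D(M_j,M_{j+1})\le3\eta$.

Lemma 4.4 gives $g_G(M^*)^2\le\beta2^{-G}=\eta^2$, so $D(M_G,M^*)\le2\eta$. Therefore
$$g_0(M^*)\le g_0(M_0)+D(M_0,M^*)\le\eta+3G\eta+2\eta=3(G+1)\eta.$$
Since $\bar q_0$ is the initial weight vector of the phase, this is the claim. ∎

### B.4 Proof of Theorem 4.1

The algorithm is well defined by Theorem 4.5. On the event of Lemma 4.4, Lemma 4.6 shows that it reaches line 4 in fewer than $2^{G+1}$ queries. Applying (2) to $M^*$ in the last phase gives
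$$\mathcal E_{M^*}(\pi)\le\frac\varepsilon2+9(G+1)^2\gamma\beta2^{-G}\le\varepsilon .$$
Finally, $\gamma\beta/\varepsilon=\Theta(\Lambda)$, so the minimality of $G$ gives $2^G=O(\Lambda\log^2\Lambda)$. ∎

## C Proof of Theorem 4.2

We combine noisy parities with the waiting-state construction of Domingues et al. (2021) and the standard second-moment method for mixtures.

Let $\Theta$ be a set of nonzero vectors in $\{0,1\}^b$, with $b$ as large as needed, and let $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$. Let $U$ be uniform on $\{0,1\}^b$. For $\xi\le1/2$, put $U_\theta(x)=U(x)(1+\xi\chi_\theta(x))$. For $g,\theta\in\Theta$,
$$\mathbb E_U\chi_g=0,\qquad \mathbb E_{U_\theta}\chi_g=\xi\mathbf 1\{g=\theta\},\qquad \mathrm{KL}(U\|U_\theta)\le\xi^2,\qquad\mathrm{KL}(U_\theta\|U)\le\xi^2.$$
We also use the following consequence of data processing, valid for every event $E$:
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2 .\tag{5}$$
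In all constructions, surplus actions duplicate existing ones, and unspecified transitions are self-loops.

### C.1 Part (a)

**Construction.** Let $H_0=\lfloor H/2\rfloor$ and $\xi=16\varepsilon$. An *arm* is a pair $(h,i)$ with $2\le h\le H_0$ and $i\in[d]$. The number $K$ of arms satisfies $K\ge4$ and $Hd/3\le K\le Hd/2$. Take $|\Theta|=m':=\lfloor m/K\rfloor\ge\sqrt m\ge10$.

At step 1, the agent names a guess $g\in\Theta$ and enters a waiting state labelled $g$. At each step $2\le h\le H_0$, it either waits or pulls an arm $(h,i)$. A pull moves it to an absorbing state $(g,x)$. In the model $M_{k,\theta}$, we have $x\sim U_\theta$ for arm $k$ and $x\sim U$ for every other arm. At each step $h>H_0$, the state $(g,x)$ pays $(1+\chi_g(x))/(2H)$. All other rewards are zero.

There are $Km'\le m$ models. At step $h$, the distance between two kernels vanishes unless an arm $(h,i)$ is pulled, and then it depends on the state-action pair only through $i$. An independent sequence cannot repeat $i$, so the P-MBED is at most $d$. Rewards are known functions of the state, so revealing them adds nothing.

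Put $\kappa=(H-H_0)/(2H)\ge1/4$. The optimal return in $M_{k,\theta}$ is $\kappa(1+\xi)$. A policy that pulls $k$ with probability $y$ earns at most $\kappa(1+\xi y)$. An $\varepsilon$-NE therefore has $y\ge3/4$. So the arm $\hat k$ most often pulled by the output policy equals $k$ with probability at least $1-\delta$.

**Dependence on $m$.** Suppose the class is solved with $T$ queries. Let $P_0$ be the law of the run when all arms use $U$, and let $T_k$ count the pulls of arm $k$. Set $n=\lfloor\xi^{-2}\log(m'/4)\rfloor$. By orthogonality of the characters,
$$\chi^2\Big(\frac1{m'}\sum_\theta U_\theta^{\otimes n}\,\Big\|\,U^{\otimes n}\Big)=\frac{(1+\xi^2)^n-1}{m'}\le\frac14 .$$
These two laws are thus within $1/4$ in total variation.

Draw the outcomes of each arm in advance. The event $\{T_k\le n,\ \hat k\ne k\}$ depends on arm $k$ only through its first $n$ outcomes. It has probability at most $\delta$ under each $M_{k,\theta}$, and hence at most $\delta+1/4$ under $P_0$. Average over $k$ and use $\sum_kT_k\le T$:
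$$\delta+\frac14\ge1-\frac T{K(n+1)}-\frac1K .$$
Thus $T\ge K(n+1)/4\ge K\log(m'/4)/(4\xi^2)$.

**Dependence on $\delta$.** Some $k$ satisfies $\mathbb E_0[T_k]/T+P_0(\hat k=k)\le2/K\le1/2$. By the chain rule, the divergence from $P_0$ to the law of the run under $M_{k,\theta}$ is at most $2T\xi^2/K$. Apply (5) to the event $\{\hat k\neq k\}$:
$$2T\xi^2/K\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
The two bounds on $T$ prove (a).

### C.2 Part (b)

Take $|\Theta|=m$ and $\xi=8\varepsilon/(L_rH)\le1/4$. In the model $M_\theta$, the agent names $g\in\Theta$ at step 1 and moves to an absorbing state $(g,x)$ with $x\sim U_\theta$. For $h\ge2$, the reward is
$$r_h((g,x),a,\mu)=\frac1H\wedge L_r\Big|\sum_{g',x'}\mu(g',x')\chi_g(x')\Big| .$$
All other rewards are zero. This reward is $L_r$-Lipschitz. Kernels differ only at step 1, by an amount that does not depend on the action, so the P-MBED is at most $1$.

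Under any population policy in $M_\theta$, the displayed reward equals $(8\varepsilon/H)\mathbf 1\{g=\theta\}$. An $\varepsilon$-NE therefore names $\theta$ with probability at least $3/4$.

A learner with $T$ queries can be simulated from $T$ independent samples of $U_\theta$. Let the list $\mathcal L$ consist of the most likely guess of its output policy. If rewards are revealed, feed the learner zero rewards, and add to $\mathcal L$ every guess named during its queries. This simulation agrees with the real run until $\theta$ is first named. In both cases $\theta\in\mathcal L$ with probability at least $1-\delta$. Also $|\mathcal L|\le\sqrt m$, unless rewards are revealed and $T>\sqrt m-1$, in which case we are done.

Now run the simulation on samples from $U$. Some $\theta$ belongs to $\mathcal L$ with probability at most $m^{-1/2}\le1/10$. Apply (5) in both directions, to the event $\{\theta\in\mathcal L\}$ and to its complement:
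$$T\xi^2\ge\tfrac{15}{32}\log m-\log2,\qquad T\xi^2\ge\tfrac9{10}\log(1/\delta)-\log2 .$$
Since $m\ge100$ and $\delta\le1/16$, this proves (b). ∎

## D Proof of Theorem 4.3

As in Hirsch, Papadimitriou and Vavasis (1989), we place all equilibria at the end of a hidden path. In our game, each piece of the path becomes visible only after a new bandit problem has been solved.

### D.1 Construction

Let $H_0=\lfloor H/2\rfloor$ and $\xi=3200\varepsilon$. There are two absorbing states, *win* and *lose*. The only reward is $1/H$ in *win* at steps $h\ge H_0+2$. Winning is therefore worth $\kappa=(H-H_0-1)/H\ge1/4$. Rewards are known functions of the state, so revealing them adds nothing.

**Searchers.** Half of the population starts at the root of a deterministic binary tree, in which the action selects a child. The number $S'$ of leaves is the largest power of two not exceeding $S/4$. At a leaf, at any step $h\le H_0$, one action waits and each of the other $A-1$ actions pulls an arm. An arm is thus a triple (leaf, action, step).

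At least $H/4$ steps are available at the leaves, so the number $K$ of arms satisfies $HSA/64\le K\le HSA$. A pull leads to *win* or *lose*. Waiting at step $H_0$ leads to each with probability $1/2$. Write $\pi(k)$ for the probability that a searcher following $\pi$ pulls arm $k$. It does not depend on the model.

**Controllers.** There are four further initial states $i\in\{0,1,2,3\}$, each of mass $1/8$. At step 1, controller $i$ chooses a bit $b$ and moves to the state $(i,b)$. It stays there until step $H_0+1$, when it moves to *win* or *lose*. Let $z_i$ be the probability that it chooses $1$ under the population policy. At steps $2,\dots,H_0+1$, the vector $z\in[0,1]^4$ can be read from the density as $z_i=1\wedge8\mu((i,1))$.

The construction uses $2S'+13\le S$ states.

**Hidden parameters.** Put
$$R=\Big\lfloor\frac K{128\xi^2}\Big\rfloor,\qquad Q=\Big\lfloor \frac{nR}2\Big\rfloor,\qquad B=\lceil24Q^{1/3}\rceil,\qquad w=\frac1{2B}.$$
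Then $Q=\Theta(nHSA/\varepsilon^2)$. A model is specified by arms $k_1,\dots,k_n$ and by points $c_1,\dots,c_{3n}$ in the grid $\{1/4+jw:0\le j<B\}^3$. Fix $c_0=(1/2,1/2,1/2)$, and let $c:[0,3n]\to[1/4,3/4]^3$ interpolate these points linearly. For $z\in[0,1]^4$, define
$$\tau=3n\big(1\wedge(2z_0-\tfrac12)^+\big),\qquad u=\frac{c(\tau)-(z_1,z_2,z_3)}w,\qquad\rho=\|u\|_\infty .$$
Thus $\tau$ is the position along the path and $\rho$ is the scaled distance from it. For $0\le j\le n$, let
$$\mathcal U_j=\{z:\ \tau\ge3j-1,\ \rho<3\}.$$
These sets decrease with $j$. For $j\in[n]$, define the *bump*
$$\phi_j(z)=\big(1-\operatorname{dist}(\tau,[3j-3,3j])\big)^+\cdot\big(1\wedge(3-\rho)^+\big).$$
It vanishes outside $\mathcal U_{j-1}$, and also when $\tau\ge3j+1$. If $\rho\le2$, some bump equals $1$.

**Transitions.** Arm $k$ wins with probability $(1+\xi a_k(z))/2$, where $a_k(z)=\max\{\phi_j(z):k_j=k\}$ and $\max\emptyset=0$.

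At step $H_0+1$, let $v$ be $2(\mu(\text{win})-\mu(\text{lose}))/\xi$, clipped to $[0,1]$. Under the population policy $\pi$, it equals $\sum_k\pi(k)a_k(z)$. A controller in $(i,0)$ wins with probability $1/2$. A controller in $(i,1)$ wins with probability $(1+\xi F_i)/2$, where $F=(1-v)F^0+vF^1$ and
$$F^0=\Big(-1,\ \operatorname{clip}\frac{c_0-(z_1,z_2,z_3)}w\Big),\qquad F^1=\big(\operatorname{clip}(1-\rho),\ \operatorname{clip}u\big).$$
Here $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

We have $\log|\mathcal M|\le n\log K+9n\log B$. The functions $a_k$, $F^0$ and $F^1$ are $O(nB)$-Lipschitz in $\mu$, and $v$ is $O(1/\xi)$-Lipschitz. Hence $L_T=O(1+\xi nB)$. These give the stated bounds on $\log|\mathcal M|$ and $L_T$.

### D.2 Every $\varepsilon$-NE Has $z\in\mathcal U_n$

A best response can be chosen separately for each initial state. Therefore
$$\mathcal E_M(\pi)=\frac{\kappa\xi}2\Big[\frac12\big(\max_ka_k-v\big)+\frac18\sum_{i=0}^3\big(F_i^+-z_iF_i\big)\Big].$$
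Each of the five terms in parentheses is nonnegative. At an $\varepsilon$-NE, each is therefore at most $64\varepsilon/\xi=1/50$. In particular,
$$F_i\ge\tfrac14\ \Rightarrow\ z_i>0.9,\qquad F_i\le-\tfrac14\ \Rightarrow\ z_i<0.1.\tag{6}$$

We first show that $\|F-F^1\|_\infty\le1/25$. If $\rho\le2$, then $\max_ka_k=1$, so $v\ge49/50$ and the bound follows. If $\rho>2$, then $F_0=-1$, so $z_0<0.1$ and $\tau=0$. In that case $F^0=F^1$.

Suppose $u_i\ge1/2$ for some $i\in\{1,2,3\}$. Then (6) gives $z_i>0.9$. This contradicts $u_i>0$, because the path lies in $[1/4,3/4]^3$. The case $u_i\le-1/2$ is symmetric. Hence $\rho<1/2$, and so $F_0\ge1/4$. By (6), $z_0>0.9$ and $\tau=3n$. Thus $z\in\mathcal U_n$.

### D.3 Reaching $\mathcal U_n$ Takes Many Queries

Draw all hidden parameters independently and uniformly. Consider a learner with at most $Q-1$ queries, and regard its output as one last query. Let $t_j$ be the index of the first query whose population policy has $z\in\mathcal U_j$, or $\infty$ if there is none. Define
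$$E_j=\{t_j\le Q,\ \ t_j<t_{j-1}+R\}.$$
We show that $\Pr(E_j)\le1/4$ for each $j\in[n]$. To do so, we compare the true model with the *null model*, which has the same parameters but has $\phi_j,\dots,\phi_n$ set to zero.

**Under the null model.** A nonzero $a_k$, and hence a nonzero $v$, requires $\tau<3j-2$. When $v=0$, we have $F=F^0$, which involves no hidden parameter. The entire run is therefore independent of $k_j$ and of $c_{3j-1},\dots,c_{3n}$.

Fix $z$ with $\tau\ge3j-1$. Then $c(\tau)$ is a convex combination of two of these points, one of which has weight at least $1/2$. Given the other, the condition $\rho<3$ confines each coordinate of this point to an open interval of length $12w$. Hence $\Pr(z\in\mathcal U_j)\le(12/B)^3$. By a union bound, $E_j$ has null probability at most $Q(12/B)^3\le1/8$.

**Change of measure.** Fix the parameters. Stop the run just before the answer to query number $\min\{t_j,\,t_{j-1}+R,\,Q\}$. The stopped transcript determines $E_j$.

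Before query $t_{j-1}$, the answers have the same law in both models. At most $R$ further queries $(\sigma,\pi)$ are answered, and all of them have $z\notin\mathcal U_j$. For these queries, the bumps after $\phi_j$ vanish. So among the $a_k$, only $a_{k_j}$ differs between the models, by at most $1$. Each $F_i$ then differs by at most $2\pi(k_j)$.

Bernoulli laws with means $x,y\in[1/4,3/4]$ have divergence at most $\frac{16}3(x-y)^2$. Each of these queries thus contributes at most
$$\xi^2\sigma(k_j)+3\xi^2\pi(k_j)$$
to the divergence from the null transcript to the true one.

Under the null model, the queries and the stopping times are independent of $k_j$. By the chain rule, the divergence averaged over the parameters is at most $4\xi^2R/K\le1/32$. Pinsker's and Jensen's inequalities give $\Pr(E_j)\le1/8+1/8=1/4$.

**Conclusion.** If the output is an $\varepsilon$-NE, then $t_n\le Q\le nR/2$ by Appx. D.2. Fewer than $n/2$ of the increments $t_j-t_{j-1}$ can then be as large as $R$. So at least $n/2$ of the events $E_j$ occur. By Markov's inequality, this has probability at most $1/2$. A learner that succeeds with probability above $1/2$ on every model therefore needs at least $Q$ queries. ∎

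## E Proof of Theorem 5.1

Designs are now distributions over pairs $(w,\sigma)$. Define $D^2_{p,\boldsymbol\pi}$ as the $p$-average of the squared Hellinger distances between the corresponding trajectory laws. Define the averaged game type by type. The fixed-point argument of Appx. B.2, applied to the product of the policy spaces, gives an equilibrium $\boldsymbol\pi$.

Step 2 of Appx. B.2 concerns only a family of frozen kernels. Applied to type $w$, it gives a design $p^w$ that satisfies (3) with $\gamma_w=11000Hd_w\ell/\varepsilon$ in place of $\gamma_1$.

Let $p^0$ be uniform over the pairs $(v,\pi^v)$ for $v\in[W]$. By Jensen's inequality,
$$\frac1W\sum_v\|\mu^v_{M,h}-\mu^v_{N,h}\|_1\le\sqrt8\,D_{p^0}(M,N).$$
So (4) holds for the reward of every type. As in Step 4, the gap of type $w$ in $M$ is at most $\varepsilon/2+\gamma_0e_{p^0}(M)+\gamma_we_{p^w}(M)$.

Put $\gamma=\sum_{w=0}^W\gamma_w$ and $p=\sum_{w=0}^W\gamma_wp^w/\gamma$. Then (2) holds for the largest gap over all types. Lemmas 4.4 and 4.6 use only that $D^2$ is an average of squared Hellinger distances between observation laws. They apply unchanged, and so does Appx. B.4. ∎

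## F Basic Lemma

**Lemma F.1.** *Let $\mathbb P,\mathbb P'$ be the trajectory laws of one policy under kernels $(P_h)$ and $(P'_h)$, with the same initial law. Along a trajectory, put*
$$f_h=\|P_h(\cdot|s_h,a_h)-P'_h(\cdot|s_h,a_h)\|_1,\qquad X=\sum_hf_h,\qquad Y=\sum_hf_h^2.$$

*(a) $\mathrm{TV}(\mathbb P,\mathbb P')\le\frac12\mathbb E_{\mathbb P}[X]$ and $\mathrm{TV}(\mathbb P,\mathbb P')\le2\,\mathbb E_{\mathbb P}[1\wedge X]$.*

*(b) $\mathbb E_{\mathbb P}[1\wedge Y]\le18\,\mathbb H^2(\mathbb P,\mathbb P')$.*

*Proof.* (a) Couple the two processes. While they agree, give them the same actions and couple their transitions maximally. Given agreement so far, they separate at step $h$ with probability $f_h/2$. Summing over $h$ gives the first bound.

Let $h^*$ be the first step at which $f_1+\dots+f_h\ge1$ along the $\mathbb P$-trajectory, or $\infty$ if there is none. The event $\{h<h^*\}$ is determined before transition $h$. So separation before $h^*$ has probability at most $\frac12\mathbb E\sum_{h<h^*}f_h\le\frac12\mathbb E[1\wedge X]$. Also $\Pr(h^*\le H)\le\mathbb E[1\wedge X]$. Adding these gives the second bound.

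(b) Let $\psi_h=\mathbb H^2(P_h(\cdot|s_h,a_h),P'_h(\cdot|s_h,a_h))$ and $\psi=\sum_h\psi_h$, so that $Y\le8\psi$. At each step,
$$\sum_{s'}\sqrt{P_h(s'|s_h,a_h)P_h'(s'|s_h,a_h)}\;\exp(\psi_h)=(1-\psi_h)\exp(\psi_h)\le1.$$
Summing out the trajectory backwards gives $\sum_\omega\sqrt{\mathbb P\mathbb P'}\exp(\psi)\le1$. Hence
$$\sum_\omega\sqrt{\mathbb P\mathbb P'}\,\psi\le\sum_\omega\sqrt{\mathbb P\mathbb P'}\,(\exp(\psi)-1)\le\mathbb H^2(\mathbb P,\mathbb P').$$
Finally, $\mathbb P\le2\sqrt{\mathbb P\mathbb P'}+(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2$ pointwise. Multiply by $1\wedge Y$ and sum over $\omega$. The first term contributes at most $16\,\mathbb H^2(\mathbb P,\mathbb P')$, and the second at most $2\,\mathbb H^2(\mathbb P,\mathbb P')$. ∎
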